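\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newtheorem{examp}{Example}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{A $(\ln K-\ln\ln K+O(1))$-Approximation Algorithm for Optimal Clique Cover Delivery in Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server broadcasts to $K$ users who cache arbitrary uncoded parts of its files and request different files. A clique cover delivery scheme serves them with XORs of whole subfiles. Asghari, Ouyang, Nayyar and Avestimehr approximated the cheapest such scheme within a factor of $1+\ln K$, using $O(K^24^K)$ operations in the worst case. We give a deterministic algorithm that uses $2^KK^{O(1)}$ operations and has ratio $\ln K-\ln\ln K+O(1)$. More precisely, its ratio is at most $\ln(K/\ln\max\{K,\nu\})+O(1)$, where $\nu$ is the total size of the requested subfiles divided by the largest size. The ratio is thus a constant when $\nu=2^{\Omega(K)}$, a regime in which the earlier algorithm can lose a factor of $\Omega(\ln K)$. We also prove two nearly matching conditional lower bounds. Unless 3-SAT has randomized algorithms of complexity $2^{n^{o(1)}}$, the best ratio attainable in time $2^{O(K)}$ is $\ln K-\Theta(\ln\ln K)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in that time on instances with $\nu\ge e^{K/C}$ is $\ln C\pm O(\ln\ln C)$, for every large constant $C$.
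\end{abstract}

\section{Introduction}

Caches close to the users can relieve a network at its busiest times. They are filled during a placement phase, before the demands are known, and the server supplies what is missing during a delivery phase. Maddah-Ali and Niesen \cite{man1,man2} showed that coding greatly reduces the delivery load, since one XOR can serve many users if each of them has cached all the other terms.

When the users fill their caches as they please, it is not obvious which XORs to send. The unrestricted question is an index coding problem, for which the known general approximation ratios are nearly linear in the number of messages \cite{chawin}. If subfiles may be cut into arbitrarily small pieces, XOR delivery can be optimized by linear programming \cite{ibrahim}. Asghari, Ouyang, Nayyar and Avestimehr \cite{asghari} studied the case in which subfiles are kept whole, which they called the optimal clique cover delivery problem. Their Size-Aware Coded Multicast (SACM) algorithm has approximation ratio $1+\ln K$ for $K$ users. It takes $O(\tau K2^K)$ operations, where the number $\tau$ of subfiles can reach $K2^{K-1}$. Recent work still uses SACM as its reference algorithm \cite{yousef}, and we know of no published analysis of this problem that goes beyond the general bounds for set cover.

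SACM implements the greedy rule for weighted set cover. On sets with at most $K$ elements, this rule has ratio $H_K=1+\frac12+\dots+\frac1K$ \cite{chvatal}. Gupta, Lee and Li \cite{gupta} lowered the ratio to $H_K-\Omega((\ln K)^2/K)$, and without weights one can subtract about $0.64$ from $H_K$ for large $K$ \cite{furer}. Slav\'{\i}k's bound $\ln n-\ln\ln n+O(1)$ \cite{slavik} concerns unweighted instances with $n$ elements in total, so here it applies with $n=\tau$ and not with $n=K$.

On the negative side, \cite{asghari} shows that time polynomial in $K$ does not allow a ratio of $K^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. This places no limit on exponential-time algorithms such as SACM. Trevisan \cite{trevisan}, building on Feige \cite{feige}, proved that set cover with sets of size $K$ is hard to approximate within $\ln K-O(\ln\ln K)$. That result does not apply directly either, because a delivery instance has a special structure and at most $K2^{K-1}$ elements.

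\subsection{Our Contribution}

Let $\nu$ be the total size of the subfiles to be delivered divided by the size of the largest one, and let $\bar\nu=\max\{K,\nu\}$. We give a deterministic algorithm with complexity $2^KK^{O(1)}$ and approximation ratio
\[
\min\Big\{1+\ln K,\ \ln\frac{K}{\ln\bar\nu}+O(1)\Big\}
\]
(Theorem~\ref{thm:main}). The ratio is at most $\ln K-\ln\ln K+O(1)$ on every instance. It is bounded by a constant whenever $\nu=2^{\Omega(K)}$, whereas SACM can have ratio $\Omega(\ln K)$ on such instances (Theorem~\ref{thm:sacm}). Under the complexity assumptions stated in Theorem~\ref{thm:hard}, both guarantees have the best possible leading term among algorithms with complexity $2^{O(K)}$. The worst-case gain of $\ln\ln K$ is then also optimal up to a constant factor.

The additive constant in our ratio is large and has not been optimized, so the improvement in the ratio is asymptotic. As in \cite{asghari}, the benchmark is the best clique cover scheme, not the best index code.

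The outline of the algorithm is standard. It finds a fractional cover by multiplicative weights \cite{young,garg}, samples from it and repairs the result \cite{srinivasan}, and removes the randomness by conditional expectations \cite{raghavan}. Solving a small remainder exactly is an idea from \cite{cygan}. The new part is the repair step. We show that sampling can stop when a fraction of about $(\ln\bar\nu)/K$ of the subfiles is left, instead of $1/K$, because the leftovers can be regrouped into few cliques. In the hardest case the proof combines a counting argument in the style of \cite{kst} with the container method \cite{kw,bms,st}; other algorithmic uses of containers appear in \cite{zamir}.

\subsection{Notation}

We write $[K]=\{1,\dots,K\}$, and $\B(W)$ is the size of $W$. Calligraphic letters stand for sets and script letters for families of sets. Constants hidden in $O(\cdot)$ are absolute unless the context says otherwise. Complexity counts arithmetic operations and comparisons.

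\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:alg} presents the algorithm and compares it with SACM. Section~\ref{sec:complexity} discusses complexity and states the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are deferred to the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{asghari}. A server reaches $K\ge2$ users over an error-free broadcast link and knows which bits each of them has cached. The users request different files, and we number the files so that user $k$ requests $W_k$. For $\mc A\subseteq[K]\setminus\{k\}$, the subfile $W_{k,\mc A}$ consists of the bits of $W_k$ that are cached by exactly the users in $\mc A$. The server must deliver the set $\mc W\ne\emptyset$ of all non-empty subfiles of this form. Their number $\tau$ is at most $K2^{K-1}\le e^K$. For $W=W_{k,\mc A}$ we write
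\[
u(W)=k,\qquad \mc S(W)=\mc A\cup\{k\},
\]
and $u(\mc P)=\{u(W):W\in\mc P\}$ for a set $\mc P$ of subfiles.

\subsection{Coded Multicasting Delivery Strategy}

A set $\mc P\subseteq\mc W$ is a \emph{clique} if its members have distinct users and
\begin{equation}\label{eq:clique}
u(\mc P)\subseteq\mc S(W)\quad\text{for every }W\in\mc P.
\end{equation}
Each user in $u(\mc P)$ can then decode its subfile from the XOR of the zero-padded members of $\mc P$. This XOR has size $\B(\mc P)=\max_{W\in\mc P}\B(W)$. A clique has at most $K$ members, and each of its subsets is again a clique.

\subsection{Problem Formulation}

\begin{problem}[Optimal Clique Cover Delivery Problem \cite{asghari}]\label{prob}
Given $\mc W$ and the sizes of its members, find a family $\mathscr C$ of cliques with union $\mc W$ whose cost $\sum_{\mc P\in\mathscr C}\B(\mc P)$ is minimum.
\end{problem}

We denote the minimum by $\OPT$. Our guarantee depends on the \emph{effective number of subfiles}
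\[
\nu=\frac{\sum_{W\in\mc W}\B(W)}{\max_{W\in\mc W}\B(W)},\qquad \bar\nu=\max\{K,\nu\}.
\]
We have $\nu\le\tau$, with equality when all sizes agree. The following example shows that $\nu$ is exponential in $K$ for natural placements.

\begin{examp}\label{ex}
If $\tau=2^{\Omega(K)}$ and the sizes lie within a factor $2^{o(K)}$ of each other, then $\nu=2^{\Omega(K)}$. As a second case, let the files have equal length, and let user $j$ cache each bit independently with probability $\theta_j\in[\theta,1-\theta]$. In the limit of long files, every user lacks at least a fraction $\theta$ of its file, and no subfile exceeds a fraction $(1-\theta)^K$ of a file. Hence $\nu\ge K\theta(1-\theta)^{-K}\ge e^{\theta K}$ when $K\ge1/\theta$.
\end{examp}

\section{An Improved Approximation Algorithm for Optimal Clique Cover Delivery}\label{sec:alg}

We scale the sizes so that the largest is $1$. Since a clique has at most $K$ members,
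\begin{equation}\label{eq:lb}
\OPT\ge\max\{1,\nu/K\}.
\end{equation}
Let $\epsilon=1/(20K)$. The \emph{levels} are the numbers $1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\dots$, ending with the first one that is at most $\epsilon/\tau$. There are $O(K^2)$ of them. We round every size up to the nearest level. In the description and analysis of the algorithm, $\B$ denotes rounded sizes, while $\OPT$ and $\nu$ refer to the sizes before rounding. A bound on the rounded cost is also a bound on the true cost.

Algorithm~\ref{alg:multi} builds a list of cliques that contains every subfile exactly $q$ times. For $q=1$ it is SACM applied to the rounded sizes.

\begin{algorithm}[h]
\caption{\textsc{MultiCover}$(\mc W,q)$}\label{alg:multi}
\begin{algorithmic}[1]
\State Set $c(W)=0$ for all $W\in\mc W$. Call $W$ \emph{active} while $c(W)<q$.
\While{some subfile is active}
\State Choose a clique $\mc P$ of active subfiles that maximizes $\sum_{W\in\mc P}(1-\epsilon)^{c(W)}/\B(\mc P)$.
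\State Append $\mc P$ to the list, and add $1$ to $c(W)$ for each $W\in\mc P$.
\EndWhile
\State \Return the list $\mc P_1,\mc P_2,\dots$ (repetitions are allowed).
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:multi}
Let $\Lambda=\frac1q\sum_i\B(\mc P_i)$ for the output of Algorithm~\ref{alg:multi}.
\begin{enumerate}
\item If $q=1$, then $\Lambda\le(1+\ln K)\OPT$.
\item If $q=K^3$, then $\Lambda\le(1+O(1/K))\OPT$.
\item In both cases the algorithm can be implemented with $2^KK^{O(1)}$ operations.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:multi}.\end{proof}

\subsection{Sample-and-Repair Coded Multicast}

Assume that $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Take the list for $q=K^3$, and set
\[
t=\big\lfloor\tfrac14\log_2\bar\nu\big\rfloor,\qquad \alpha=\lceil\ln(K/t)\rceil .
\]
Then $3\le t\le K/3$ and $2\le\alpha\le\ln K$. Consider the following independent random \emph{choices}.
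\begin{itemize}
\item Each entry $\mc P_i$ of the list is selected with probability $\alpha/q$.
\item Each subfile $W$ draws a pointer $i(W)$ uniformly from the $q$ indices $i$ with $W\in\mc P_i$.
\end{itemize}
Let $\mc R$ be the set of subfiles that lie in no selected entry. Each subfile belongs to $\mc R$ with probability
\begin{equation}\label{eq:p}
p=(1-\alpha/q)^q\le e^{-\alpha}\le t/K.
\end{equation}

The selected entries have expected cost $\alpha\Lambda$. Sending $\mc R$ uncoded could add about $t\Lambda$, and we need to reduce this to $O(\OPT)$. Since a constant factor can be spared here, we treat the \emph{size classes}
\[
\mc V_j=\{W:2^{-j-1}<\B(W)\le2^{-j}\},\qquad j\ge0,
\]
separately. Only $O(K)$ of them are non-empty, and we ignore the others. For a class $\mc V$, let $\chi(\mc V)$ be the least number of cliques that cover it, and let
\[
M(\mc V)=\tfrac1q\,|\{i:\mc P_i\cap\mc V\ne\emptyset\}| .
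\]
Fix a partition of $[K]$ into $\lceil K/t\rceil$ groups of at most $t$ users. The \emph{type} of $W\in\mc V$ is the set $u(\mc P_{i(W)}\cap\mc V)\cap\mc G$, where $\mc G$ is the group of $u(W)$. The type contains $u(W)$ and is contained in $\mc S(W)$. By \eqref{eq:clique}, subfiles of one type that have distinct users form a clique.

\begin{algorithm}[h]
\begin{algorithmic}
\Function{Repair}{$\mc V$}
\If{$\nu>K^4$ or $M(\mc V)\ge K^2$}
\State For each type, repeatedly send one unsent subfile of $\mc R\cap\mc V$ of that type for every user that has one.
\ElsIf{$|\mc R\cap\mc V|\le K/2$}
\State Cover $\mc R\cap\mc V$ with the fewest cliques, by dynamic programming over its subsets.
\Else
\State Cover $\mc R\cap\mc V$ greedily, each time removing a clique with the most members.
\EndIf
\State \Return the cliques used.
\EndFunction
\end{algorithmic}
\end{algorithm}

The next lemma is the main step of the analysis.

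\begin{lem}\label{lem:repair}
Let $K\ge K_0$. For each class $\mc V$ there is a function $\Psi_{\mc V}\ge0$ of the choices with the following properties.
\begin{enumerate}
\item For every outcome, \textsc{Repair}$(\mc V)$ returns at most $\chi(\mc V)+\Psi_{\mc V}$ cliques.
\item $\E\Psi_{\mc V}\le800M(\mc V)+4\nu/K$.
\item Suppose that the choices are fixed one after another. The changes in the conditional expectation of $\Psi_{\mc V}$, for every possible value of the next choice at every step, can be computed with $2^KK^{O(1)}$ operations in total.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:repair}, where $\Psi_{\mc V}$ is given explicitly.\end{proof}

Algorithm~\ref{alg:main} makes the choices deterministically, guided by
\begin{equation}\label{eq:Psi}
\Psi=\sum_{i\text{ selected}}\B(\mc P_i)+\sum_j2^{-j}\Psi_{\mc V_j}.
\end{equation}

\begin{algorithm}[h]
\caption{SRCM (Sample-and-Repair Coded Multicast)}\label{alg:main}
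\begin{algorithmic}[1]
\State Scale and round the sizes, and let $\mathscr C_1=\textsc{MultiCover}(\mc W,1)$.
\If{$K<K_0$} \Return $\mathscr C_1$.\EndIf
\State Compute the list $\textsc{MultiCover}(\mc W,K^3)$.
\State Fix the choices one at a time, each to a value that minimizes the conditional expectation of $\Psi$.
\State Let $\mathscr C_2$ consist of the selected entries and the output of \textsc{Repair} for every class.
\State \Return the cheaper of $\mathscr C_1$ and $\mathscr C_2$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that, on every instance of Problem~\ref{prob}, Algorithm~\ref{alg:main} uses $2^KK^{O(1)}$ operations and returns a cover of cost at most
\[
\min\Big\{1+\ln K,\ \ln\frac K{\ln\bar\nu}+C_0\Big\}\cdot\OPT .
\]
In particular, its ratio is always at most $\ln K-\ln\ln K+C_0$, and it is at most $\ln C+C_0$ when $\nu\ge e^{K/C}$.
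\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For the second placement of Example~\ref{ex}, the ratio is at most $\ln(1/\theta)+C_0$, however many users there are.

\subsection{Comparison to State-of-the-Art}

The constant ratio in Theorem~\ref{thm:main} cannot be obtained from a sharper analysis of SACM.

\begin{thm}\label{thm:sacm}
For every power of two $K\ge8$, there is an instance with unit sizes and $\nu\ge2^{K/2}$ on which SACM has ratio at least $\frac12\log_2K-1$, however it breaks ties.
\end{thm}
\begin{proof}See Appendix~\ref{app:sacm}.\end{proof}

On these instances SRCM has ratio at most $\ln(2/\ln2)+C_0$.

\section{Complexity Analysis}\label{sec:complexity}

SACM scans all sets of users once for each clique that it sends. This gives the bound $O(\tau K2^K)$, which is $O(K^24^K)$ when all subfiles are non-empty. Algorithm~\ref{alg:multi} instead maintains a table in which every entry changes only $K^{O(1)}$ times. When all subfiles are non-empty, the complexity of SRCM is therefore $\tau(\ln\tau)^{O(1)}$, which is nearly linear in the length of the input.

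We next ask whether more time would give a much better ratio. A randomized algorithm is said to have ratio $\rho$ if it returns a cover of cost at most $\rho\,\OPT$ with probability at least $2/3$.

\begin{thm}\label{thm:hard}
There is an absolute constant $c$ for which the following statements hold, even if all subfiles have unit size.
\begin{enumerate}
\item Let $C$ be a sufficiently large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with running time $2^{O(K)}$ has ratio $\ln C-c\ln\ln C$ on all instances with $\nu\ge e^{K/C}$.
\item Unless 3-SAT on formulas of length $n$ has a bounded-error randomized algorithm with running time $2^{n^{o(1)}}$, no randomized algorithm with running time $2^{K^{O(1)}}$ has ratio $\ln K-c\ln\ln K$ for all large $K$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The reduction starts from the set cover gadget of Feige \cite{feige}, analyzed through agreement of lists as in \cite{moshkovitz}, with parameters in the spirit of \cite{trevisan}. It samples the elements of the gadget at random, a device also used in \cite{trevisan,guruswami}. The additional work is to realize the resulting set system with few users, and to control the unintended cliques that this creates.

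\section{Conclusion}\label{sec:conc}

Optimal clique cover delivery can be approximated deterministically within $\ln K-\ln\ln K+O(1)$ with $2^KK^{O(1)}$ operations, and within a constant when the effective number of subfiles is exponential in $K$. Under the assumption in part 2 of Theorem~\ref{thm:hard}, the best worst-case ratio attainable in single-exponential time is $\ln K-\Theta(\ln\ln K)$. The coefficient of $\ln\ln K$ remains open. We have not run simulations, and obtaining constants that are useful for small systems is a separate question.

\appendices

\section{Proof of Lemma \ref{lem:multi}}\label{app:multi}

We use the following known result here and in Appendix~\ref{app:repair}.

\begin{lem}[\cite{lovasz,chvatal}]\label{lem:greedy}
In a weighted set cover instance whose sets have at most $K$ elements, repeatedly choose a set that maximizes the number of newly covered elements per unit weight. The resulting cover has weight at most $H_K$ times that of any fractional cover.
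\end{lem}

Let $\OPT'$ be the optimum for the rounded sizes. Rounding turns a size $x$ into at most $(1+\epsilon)x+\epsilon/\tau$, and an optimal cover has at most $\tau$ cliques. By \eqref{eq:lb},
\begin{equation}\label{eq:round}
1\le\OPT'\le(1+2\epsilon)\OPT .
\end{equation}

\emph{Part 1.} Removing covered subfiles from a clique leaves a clique of no greater size. Hence the run with $q=1$ follows the rule of Lemma~\ref{lem:greedy}, and $\Lambda\le(1+2\epsilon)H_K\OPT$. Now $2\epsilon H_K\le0.1$. Also $1+\ln K-H_K$ increases with $K$ and exceeds $0.19$ at $K=2$. This proves part 1.

\emph{Part 2.} Give each active subfile the price $(1-\epsilon)^{c(W)}$ and every other subfile the price $0$. Let $Y$ be the sum of all prices. If we restrict an optimal cover to the active subfiles, one of its cliques has price at least $Y/\OPT'$ per unit size. So does the chosen clique $\mc P$. The iteration lowers $Y$ by at least $\epsilon$ times the price of $\mc P$, and thus multiplies $Y$ by at most $\exp(-\epsilon\B(\mc P)/\OPT')$.

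Initially $Y=\tau\le e^K$. Before the last iteration, $Y\ge(1-\epsilon)^q\ge e^{-q\epsilon/(1-\epsilon)}$. The last clique has size at most $1\le\OPT'$. Therefore
\[
q\Lambda\le\Big(\frac K\epsilon+\frac q{1-\epsilon}+1\Big)\OPT' .
\]
Part 2 follows from $q=K^3$, $\epsilon=1/(20K)$ and \eqref{eq:round}.

\emph{Part 3.} As in \cite{asghari}, we optimize separately for each user once the set of users is fixed. For a level $\ell$ and $k\in\mc T\subseteq[K]$, let $g(k,\mc T,\ell)$ be the least value of $c(W)$ over subfiles with $u(W)=k$, $\mc S(W)\supseteq\mc T$ and $\B(W)\le\ell$. Let it be $q$ if there is no such subfile. The \emph{score} of $(\mc T,\ell)$ is
\[
\frac1\ell\sum_{k\in\mc T:\ g(k,\mc T,\ell)<q}(1-\epsilon)^{g(k,\mc T,\ell)} .
\]
For a clique $\mc P$ of active subfiles, the score of $(u(\mc P),\B(\mc P))$ is at least the objective value of $\mc P$ in line 3. Conversely, the subfiles that attain the terms of a positive score form a clique whose objective value is at least that score. It is therefore enough to find a pair with the highest score.

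The entry $g(k,\mc T,\ell)$ is the minimum of $q$, of the entries $g(k,\mc T\cup\{j\},\ell)$ with $j\notin\mc T$, and of $c(W_{k,\mc T\setminus\{k\}})$ if this subfile is in $\mc W$ and has size at most $\ell$. This recurrence initializes the table, and following it for at most $K$ steps finds a subfile that attains a given entry.

When $c(W)$ increases, we reevaluate the entries $g(u(W),\mc S(W),\ell)$ for all $\ell$. Whenever an entry changes, we reevaluate the at most $K$ entries that depend on it directly, and we update its score in a heap. Entries never decrease, so each of the $O(K^32^K)$ entries changes at most $q$ times. Counters are increased $q\tau$ times in all. Each of these events takes $K^{O(1)}$ operations, which proves part 3. \qed

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

Write $M=M(\mc V)$ and $\mc R'=\mc R\cap\mc V$. Every subfile lies in exactly $q$ entries of the list, and $qM$ entries meet $\mc V$. Together with \eqref{eq:p}, this gives
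\begin{equation}\label{eq:V}
|\mc V|\le KM,\qquad \E|\mc R'|\le tM .
\end{equation}
We distinguish three cases. Inequalities that hold for all large $K$ are used without comment.

\subsection{The case $\nu>K^4$ or $M\ge K^2$}

For a non-empty subset $\mc T$ of a group $\mc G$, let
\[
\mu_{\mc T}=\frac pq\,|\{i:u(\mc P_i\cap\mc V)\cap\mc G=\mc T\}| .
\]
Within one group these numbers add up to at most $pM$. For $k\in\mc T$, let $n_{\mc T,k}$ be the number of subfiles in $\mc R'$ that have user $k$ and type $\mc T$.

Each entry $\mc P_i$ counted in $\mu_{\mc T}$ contains exactly one subfile $W\in\mc V$ of user $k$. The probability that $W\in\mc R$ and $i(W)=i$ is $p/q$. Hence $\E n_{\mc T,k}=\mu_{\mc T}$. Two subfiles of the same user never lie in a common entry, so their contributions to $n_{\mc T,k}$ depend on disjoint sets of choices. Thus $n_{\mc T,k}$ is a sum of independent indicators, and its variance is at most $\mu_{\mc T}$.

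\textsc{Repair} uses $\max_kn_{\mc T,k}$ cliques for type $\mc T$. We have $a\le d+a^2/d$ for all real $a$ and all $d>0$. Taking $a=n_{\mc T,k}-\mu_{\mc T}$ and $d=\mu_{\mc T}+1$ shows that the total number of cliques is at most
\[
\Psi_{\mc V}=\sum_{\mc T}\Big(2\mu_{\mc T}+1+\sum_{k\in\mc T}\frac{(n_{\mc T,k}-\mu_{\mc T})^2}{\mu_{\mc T}+1}\Big).
\]
There are at most $2K/t$ groups, so
\[
\E\Psi_{\mc V}\le\frac{2K}t\big(2pM+2^t(1+t)\big)\le4M+4K2^t .
\]
If $\nu>K^4$, then $K2^t\le K\nu^{1/4}\le\nu/K$. Otherwise $K2^t\le K^2\le M$. This proves parts 1 and 2.

After some choices are fixed, $n_{\mc T,k}$ is still a sum of independent indicators. Its conditional mean and variance can therefore be maintained as sums over subfiles, and they determine the conditional expectation of $\Psi_{\mc V}$. A choice has at most $q$ values and affects at most $K$ subfiles, each of which has at most $q$ possible types. There are at most $(q+1)\tau$ choices, and part 3 follows.

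\subsection{The case $\nu\le K^4$ and $M<\sqrt K$}

Here $t\le\log_2K$. Let $\Psi_{\mc V}=2H_KM|\mc R'|/K$. If $|\mc R'|\le K/2$, then \textsc{Repair} uses at most $\chi(\mc V)$ cliques. Otherwise it is greedy. The non-empty sets $\mc P_i\cap\mc R'$, each with coefficient $1/q$, form a fractional cover of $\mc R'$ of value at most $M$. By Lemma~\ref{lem:greedy}, at most $H_KM\le\Psi_{\mc V}$ cliques are used. By \eqref{eq:V}, $\E\Psi_{\mc V}\le2H_KtM^2/K\le M$. Part 3 holds because $|\mc R'|$ is a sum of at most $K^{3/2}$ indicators of events $W\in\mc R$.

\subsection{The case $\nu\le K^4$ and $\sqrt K\le M<K^2$}

Here $\lfloor\frac14\log_2K\rfloor\le t\le\log_2K$ and $|\mc V|\le K^3$. We show that, with high probability, every large subset of $\mc R'$ contains a large clique. Let $J=\lceil\log_2t\rceil$, and for $0\le j\le J$ put
\[
\delta_j=2^{-j},\qquad b_j=\Big\lfloor\frac t{16(j+1)}\Big\rfloor,\qquad m_j=8t\delta_jM .
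\]
Then $1\le b_j\le\delta_jK/4$ and $4M\le m_J\le8M$. A set of subfiles is \emph{$j$-sparse} if it contains no clique with more than $b_j$ members. An $r$-clique is a clique with $r$ members.

\begin{claim}\label{cl:count}
Let $\mc X\subseteq\mc V$ satisfy $|\mc X|\ge\delta KM$, and let $1\le r\le\delta K/2$. Then the number $N_r$ of ordered $r$-cliques in $\mc X$ is at least $(KM)^r(\delta/2)^{r^2}$.
\end{claim}
\begin{proof}
For the $qM$ entries that meet $\mc V$, let $\mc U_i=u(\mc P_i\cap\mc X)$. The average of $|\mc U_i|$ is $|\mc X|/M\ge\delta K$. For $\mathbf k=(k_1,\dots,k_r)\in[K]^r$ with distinct coordinates, let $y(\mathbf k)$ be $1/q$ times the number of indices $i$ with $\{k_1,\dots,k_r\}\subseteq\mc U_i$. For all other $\mathbf k$ let $y(\mathbf k)=0$. By convexity,
\[
\sum_{\mathbf k}y(\mathbf k)\ge\frac1q\sum_i\max\{|\mc U_i|-r,0\}^r\ge M(\delta K/2)^r .
\]
Fix $\mathbf k$ and a position $a$. Each of the $qy(\mathbf k)$ entries counted for $\mathbf k$ contains a subfile $W\in\mc X$ with $u(W)=k_a$ and $\mc S(W)\supseteq\{k_1,\dots,k_r\}$. A subfile lies in only $q$ entries, so there are at least $y(\mathbf k)$ such subfiles. By \eqref{eq:clique}, choosing any one of them for each position gives an ordered clique. Using convexity again,
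\[
N_r\ge\sum_{\mathbf k}y(\mathbf k)^r\ge K^r\big(M(\delta/2)^r\big)^r. \qedhere
\]
\end{proof}

\begin{claim}\label{cl:cont}
For each $j$ there is a family $\mathscr X_j$ of at most $\exp(K^{0.3})$ subsets of $\mc V$, each with fewer than $\delta_jKM$ members, such that every $j$-sparse subset of $\mc V$ is contained in one of them. The family does not depend on the choices and can be constructed with $2^{o(K)}$ operations.
\end{claim}
\begin{proof}
Write $\delta=\delta_j$ and $b=b_j$. Let
\[
\gamma=(\delta/2)^{4b}\ge2^{-t/4}\ge K^{-1/4},\qquad \Delta=\gamma KM/(2b).
\]
We build a tree whose nodes are subsets of $\mc V$, with root $\mc V$. A node with fewer than $\delta KM$ members is a leaf.

Let $\mc X$ be any other node. Claim~\ref{cl:count} gives $N_{2b}\ge(KM)^{2b}\gamma^b$, while $N_b\le(KM)^b$. Hence $N_r\ge\gamma KM\,N_{r-1}>0$ for some $r$ with $b<r\le2b$. It follows that $\mc X$ has at least $\Delta$ times as many unordered $r$-cliques as unordered $(r-1)$-cliques.

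Start with all $r$-cliques of $\mc X$. As long as some $(r-1)$-clique lies in at least one but fewer than $\Delta$ of the remaining ones, delete those that contain it. Each $(r-1)$-clique causes fewer than $\Delta$ deletions, so a non-empty family $\mathscr F$ remains. For every set $\mc Q$ of at most $b$ subfiles that is contained in a member of $\mathscr F$, including $\mc Q=\emptyset$, define
\[
\Gamma(\mc Q)=\{W\in\mc X\setminus\mc Q:\ \mc Q\cup\{W\}\text{ is contained in a member of }\mathscr F\}.
\]
Extending $\mc Q$ to an $(r-1)$-subset of a member of $\mathscr F$ shows that $|\Gamma(\mc Q)|\ge\Delta$. The children of $\mc X$ are the sets $\mc X\setminus\Gamma(\mc Q)$.

Let $\mc Y\subseteq\mc X$ be $j$-sparse, and choose a maximal $\mc Q\subseteq\mc Y$ that is contained in a member of $\mathscr F$. Then $|\mc Q|\le b$ because $\mc Q$ is a clique, and $\Gamma(\mc Q)\cap\mc Y=\emptyset$ by maximality. So $\mc Y$ is contained in a child of $\mc X$, and by induction in a leaf.

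Let $\mathscr X_j$ be the set of leaves. The tree has depth at most $KM/\Delta\le2bK^{1/4}$, and a node has at most $(K^3+1)^b$ children. It therefore has $\exp(O(K^{1/4}\ln^3K))\le\exp(K^{0.3})$ nodes. Each node can be processed by enumeration with $K^{O(\ln K)}$ operations.
\end{proof}

The events $W\in\mc R$ may be strongly correlated, so we cannot apply a Chernoff bound to $|\mc R\cap\mc X|$. We count nearly independent sequences instead. Let $s=\lceil K^{1/3}\rceil$. A sequence of $s$ subfiles is \emph{scattered} if each term lies in at most $q/\alpha$ of the entries that contain an earlier term. Let $Z(\mc X)$ be the number of scattered sequences with all terms in $\mc R\cap\mc X$, and define
\[
\Phi=\sum_{j=0}^J\ \sum_{\mc X\in\mathscr X_j}(2/m_j)^s\,Z(\mc X).
\]

\begin{claim}\label{cl:phi}
We have $\E\Phi\le1/K$. If $\Phi<1$, then for every $j$, each subset of $\mc R'$ with at least $m_j$ members contains a clique with more than $b_j$ members.
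\end{claim}
\begin{proof}
A scattered sequence meets at least $sq(1-1/\alpha)$ entries. By \eqref{eq:p}, it lies in $\mc R$ with probability at most $e^{-s(\alpha-1)}\le(et/K)^s$. For $\mc X\in\mathscr X_j$ we obtain $\E Z(\mc X)\le(et\delta_jM)^s=(em_j/8)^s$. Hence
\[
\E\Phi\le(J+1)\exp(K^{0.3})\,(e/4)^s\le1/K .
\]

Now suppose that $\mc Y\subseteq\mc R'$ is $j$-sparse and $|\mc Y|\ge m_j$. We choose a scattered sequence in $\mc Y$ term by term. At any step, at most $sq$ entries contain an earlier term. Each of them is a clique, and so has at most $b_j$ members in $\mc Y$. The number of members of $\mc Y$ that lie in more than $q/\alpha$ of these entries is therefore at most $sb_j\alpha\le2\sqrt K\le m_j/2$. So there are at least $m_j/2$ options at every step. Take $\mc X\in\mathscr X_j$ with $\mc Y\subseteq\mc X$. Then $Z(\mc X)\ge(m_j/2)^s$, and $\Phi\ge1$.
\end{proof}

Suppose that $\Phi<1$, and group the steps of the greedy rule by the number $n$ of subfiles left when the step begins.
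\begin{itemize}
\item A step with $n\ge m_0$ removes more than $t/16$ subfiles. There are at most $16|\mc R'|/t$ such steps.
\item For $1\le j\le J$, a step with $m_j\le n<m_{j-1}$ removes more than $t/(16(j+1))$ subfiles. There are at most $16(j+1)m_{j-1}/t=256(j+1)2^{-j}M$ such steps, and these bounds add up to at most $768M$.
\item There are at most $m_J\le8M$ steps with $n<m_J$.
\end{itemize}
If $\Phi\ge1$, the greedy rule takes at most $|\mc V|\le KM\Phi$ steps. If dynamic programming is used instead, there are at most $\chi(\mc V)$ cliques. Part 1 therefore holds with
\[
\Psi_{\mc V}=16|\mc R'|/t+776M+KM\Phi .
\]
By \eqref{eq:V} and Claim~\ref{cl:phi}, $\E\Psi_{\mc V}\le793M$, which gives part 2.

Finally, $\Psi_{\mc V}$ is a constant plus a linear combination of at most $K^3+(J+1)\exp(K^{0.3})K^{3s}=2^{o(K)}$ indicators. Each indicates that no entry in an explicit set is selected, so its conditional expectation is $0$ or a power of $1-\alpha/q$. Only the $qM\le K^5$ entries that meet $\mc V$ are involved. We can thus recompute all terms whenever one of these entries is decided, with $2^{o(K)}$ operations in total. This proves part 3. \qed

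\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The bound $1+\ln K$ follows from part 1 of Lemma~\ref{lem:multi}. Since $\ln\bar\nu\le K$, it implies the second bound for $K<K_0$, provided that $C_0\ge1+\ln K_0$. Let $K\ge K_0$.

A clique $\mc P$ can meet $\mc V_j$ only if $2^{-j}<2\B(\mc P)$. So the numbers $2^{-j}$ of the classes that it meets add up to less than $4\B(\mc P)$. Applying this to the list and to an optimal cover for the rounded sizes gives
\[
\sum_j2^{-j}M(\mc V_j)\le4\Lambda,\qquad \sum_j2^{-j}\chi(\mc V_j)\le4\,\OPT' .
\]
By \eqref{eq:Psi} and part 2 of Lemma~\ref{lem:repair}, $\E\Psi\le(\alpha+3200)\Lambda+8\nu/K$. The conditional expectation never increases as the algorithm fixes the choices, so the final value of $\Psi$ is at most $\E\Psi$.

A clique inside $\mc V_j$ has size at most $2^{-j}$. By part 1 of Lemma~\ref{lem:repair}, the cover $\mathscr C_2$ costs at most
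\[
\Psi+4\,\OPT'\le(\alpha+3200)\Lambda+8\nu/K+4\,\OPT'\le(\alpha+O(1))\OPT .
\]
The last step uses part 2 of Lemma~\ref{lem:multi}, $\alpha\le\ln K$, \eqref{eq:lb} and \eqref{eq:round}. Since $t\ge\frac18\ln\bar\nu$, we have $\alpha\le\ln(K/\ln\bar\nu)+1+\ln8$, and the bound on the cost follows.

It remains to count operations. The two lists and the choices are covered by part 3 of Lemmas~\ref{lem:multi} and~\ref{lem:repair}. \textsc{Repair} is called $O(K)$ times. Its first branch only sorts subfiles by type and user. Its second branch examines at most $3^{K/2}\le2^K$ pairs of nested subsets. Its third branch is Algorithm~\ref{alg:multi} with $q=1$ and all sizes set to $1$. The total is $2^KK^{O(1)}$. \qed

\section{Proof of Theorem \ref{thm:sacm}}\label{app:sacm}

We adapt the classical bad example for greedy set cover. Let $K=2^{h+2}$. Choose disjoint sets of users $\mc A_i,\mc B_i$ with $|\mc A_i|=|\mc B_i|=2^i$ for $0\le i<h$, and let $\mc A=\bigcup_i\mc A_i$ and $\mc B=\bigcup_i\mc B_i$. Call two distinct users neighbors if both lie in $\mc A$, both lie in $\mc B$, or both lie in the same $\mc A_i\cup\mc B_i$. The remaining users form a set $\mc J$ with $|\mc J|>K/2$, and they have cached their requested files in full. A user $k\in\mc A\cup\mc B$ with neighbor set $\mc N_k$ lacks the unit-size subfiles $W_{k,\mc N_k\cup\mc J'}$ for all $\mc J'\subseteq\mc J$. Then $\nu\ge2^{K/2}$.

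A set of subfiles is a clique exactly when its users are distinct and pairwise neighbors. Its users then lie in $\mc A$, in $\mc B$, or in one $\mc A_i\cup\mc B_i$. Serving $\mc A$ and $\mc B$ separately gives $\OPT\le2\cdot2^{|\mc J|}$.

With unit sizes, SACM always sends a clique with the most members. Suppose that the users with index above $i$ have been served completely. Then $\mc A_i\cup\mc B_i$ has $2^{i+1}$ users, whereas only $2^{i+1}-1$ users remain in each of $\mc A$ and $\mc B$. So SACM next sends $2^{|\mc J|}$ cliques to $\mc A_i\cup\mc B_i$. By induction it sends $h2^{|\mc J|}$ cliques, and its ratio is at least $h/2=\frac12\log_2K-1$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

A \emph{projection game} consists of a biregular bipartite graph with sides $\mc U$ and $\mc U'$, alphabets $\Sigma$ and $\Sigma'$, and a surjection $\pi_{av}:\Sigma\to\Sigma'$ for each edge $(a,v)\in\mc U\times\mc U'$. A labeling of $\mc U$ from $\Sigma$ and of $\mc U'$ from $\Sigma'$ satisfies $(a,v)$ if $\pi_{av}$ maps the label of $a$ to that of $v$. The following statement is Raz's theorem \cite{raz} applied to the clause--variable game for 3SAT-5 \cite[Sec.~2]{feige}.

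\begin{lem}\label{lem:lc}
For $0<\eta<1/2$, a 3-SAT formula of length $n$ can be transformed in time $n^{O(\ln(1/\eta))}$ into a projection game with alphabets of size $\eta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\eta$ of them.
\end{lem}

Let $D$ be a sufficiently large integer, and apply the lemma with $\eta=D^{-7}$. Let $f=D|\Sigma|$, so that $D\le f\le D^{O(1)}$. By taking disjoint copies of the game, we may assume that $N=|\mc U|$ is at least $f^5$. Define
\[
\mc I=\mc U\times\Sigma,\qquad Q=f^4,\qquad \lambda=\lceil2\ln N\rceil,\qquad K=f^{11}\lceil e^D\rceil\lambda .
\]
Then $Q^2$ divides $K$, and $|\mc I|Q\le N^2\le e^\lambda$. We will construct a delivery instance whose optimum is at most $QN$ or more than $(D-4)QN$, according to whether the formula is satisfiable.

\subsection{The gadget}

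Draw a random set $\mc F\subseteq\mc I$ as follows. Choose a uniform $v\in\mc U'$, independent uniform neighbors $a_1,\dots,a_D$ of $v$, and a uniform map $h:\Sigma'\to[D]$. Let
\[
\mc F=\{(a_i,\sigma):\ i\in[D],\ \sigma\in\Sigma,\ h(\pi_{a_iv}(\sigma))=i\}.
\]
Then $|\mc F|\le f$, and $\mc F\ne\emptyset$ because the maps $\pi_{av}$ are onto.

\begin{claim}\label{cl:gadget}
If the formula is satisfiable, some set of $N$ members of $\mc I$ meets every possible $\mc F$. Otherwise, every $\mc Z\subseteq\mc I$ with $|\mc Z|\le(D-2)N$ satisfies $\Pr[\mc F\cap\mc Z=\emptyset]\ge\beta$, where $\beta=e^{-D}/(2D)$.
\end{claim}
\begin{proof}
In the first case, take the pairs $(a,\text{label of }a)$ of a labeling that satisfies all edges. If $h$ maps the label of $v$ to $i$, the pair of $a_i$ lies in $\mc F$.

In the second case, let $\mc L(a)=\{\sigma:(a,\sigma)\in\mc Z\}$ and $\mc L_i=\pi_{a_iv}(\mc L(a_i))$. Each $a_i$ is uniform in $\mc U$, so $\sum_i|\mc L(a_i)|$ has mean at most $D(D-2)$. By Markov's inequality, it is at most $D(D-1)$ with probability at least $1/D$.

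For $i\ne i'$, let $\xi$ be the probability that $|\mc L(a_i)|,|\mc L(a_{i'})|\le D^2$ and $\mc L_i\cap\mc L_{i'}\ne\emptyset$. Label each $a\in\mc U$ by a uniform member of $\mc L(a)$. Independently, label each $v\in\mc U'$ by the projection of a uniform member of the list of a uniform neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\xi/D^4$, so $\xi\le D^{-3}$.

There are fewer than $D^2/2$ pairs $\{i,i'\}$. Hence, with probability at least $1/(2D)$, the sets $\mc L_i$ are pairwise disjoint and have at most $D(D-1)$ members in total. The set $\mc F$ misses $\mc Z$ exactly when $h(\sigma')\ne i$ for all $i$ and all $\sigma'\in\mc L_i$. Given the preceding event, this has probability at least $(1-1/D)^{D(D-1)}\ge e^{-D}$.
\end{proof}

\subsection{The delivery instance}

Independently for each $b\in\mc I$, choose a uniformly random partition of $[K]$ into $Q$ numbered \emph{blocks} of $K/Q$ users. Let $\mc T_b(k)$ be the block of $b$ that contains user $k$. Say that $b$ is \emph{heavy} for $\mc T\subseteq[K]$ if one of its blocks contains at least $|\mc T|/(2f)$ users of $\mc T$. Put $z_0=2f\lambda$.

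\begin{claim}\label{cl:part}
With probability at least $0.99$, the following two properties hold.
\begin{enumerate}
\item Any two blocks from different partitions share at most $6K/Q^2$ users.
\item For every $\mc T\subseteq[K]$ with $z=|\mc T|\ge z_0$, at most $2f\ln(e^2K/z)$ members of $\mc I$ are heavy for $\mc T$.
\end{enumerate}
\end{claim}
\begin{proof}
A given block contains $y$ given users with probability at most $Q^{-y}$. For $y=6K/Q^2\ge6f^3\lambda$, two blocks from different partitions therefore share at least $y$ users with probability at most $\binom{K/Q}yQ^{-y}\le(e/6)^y$. There are at most $e^{2\lambda}$ pairs of blocks, so property 1 fails with probability less than $0.005$.

Now fix $\mc T$ of size $z\ge z_0$, and let $y=\lceil z/(2f)\rceil$. A given $b$ is heavy with probability at most
\[
Q\binom zyQ^{-y}\le Q(2ef/Q)^y\le Qe^{-z/f}.
\]
Let $r=\lceil2f\ln(e^2K/z)\rceil$. The partitions are independent, so at least $r$ members of $\mc I$ are heavy with probability at most
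\[
(|\mc I|Qe^{-z/f})^r\le e^{-rz/(2f)}\le(e^2K/z)^{-z}.
\]
There are at most $(eK/z)^z$ sets of size $z$. Hence property 2 fails with probability at most $\sum_{z\ge z_0}e^{-z}<0.005$.
\end{proof}

Fix partitions with these properties. For each user $k$, draw $\lfloor N/f\rfloor$ independent copies of $\mc F$ one after another. Keep a copy if it is disjoint from all copies kept earlier for $k$. Each kept copy becomes a unit-size subfile $W=(k,\mc F)$ with
\[
u(W)=k,\qquad \mc S(W)=\bigcup_{b\in\mc F}\mc T_b(k).
\]
If $b'\notin\mc F$, the block $\mc T_{b'}(k)$ has at most $6fK/Q^2<K/Q$ users in $\mc S(W)$. So different subfiles of one user have different sets $\mc S(W)$, and we have a valid instance of Problem~\ref{prob}.

\begin{claim}\label{cl:yes}
If the formula is satisfiable, then $\OPT\le QN$.
\end{claim}
\begin{proof}
For $b\in\mc I$ and a block $\mc T$ of $b$, consider the subfiles $(k,\mc F)$ with $k\in\mc T$ and $b\in\mc F$. There is at most one for each user, and each has $\mc S(W)\supseteq\mc T$, so they form a clique. As $b$ ranges over the set given by Claim~\ref{cl:gadget}, these $QN$ cliques cover all subfiles.
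\end{proof}

\subsection{The unsatisfiable case}

The instance has many cliques other than those just used. We show that all large cliques can be described by a small family of sets that is fixed before the subfiles are drawn. Say that $\mc H\subseteq[K]\times\mc I$ \emph{hits} the subfile $(k,\mc F)$ if $(k,b)\in\mc H$ for some $b\in\mc F$.

\begin{claim}\label{cl:region}
There is a family $\mathscr H$ of at most $\exp(4f^2\lambda)$ subsets of $[K]\times\mc I$, each with at most $K/Q$ members, that depends only on the partitions and has the following property. For every clique $\mc P$ with $|\mc P|\ge z_0$, a single member of $\mathscr H$ hits all subfiles of $\mc P$.
\end{claim}
\begin{proof}
A \emph{hull} is an intersection of between $1$ and $3f$ sets, each of which is a union of between $1$ and $f$ blocks. Since there are at most $e^\lambda$ blocks, there are at most $\exp(3f^2\lambda)$ hulls. Let $z_1=6f^2K/Q^2=6K/f^6$. The family $\mathscr H$ consists of
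\begin{itemize}
\item the sets $\mc T\times\{b\}$, where $\mc T$ is a block of $b$;
\item the sets $\mc T\times\{b:b\text{ is heavy for }\mc T\}$, where $\mc T$ is a hull with $z_0\le|\mc T|\le z_1$.
\end{itemize}
This gives the bound on $|\mathscr H|$. A set of the first kind has $K/Q$ members. The function $z\ln(e^2K/z)$ increases for $z\le K$, so by Claim~\ref{cl:part} the size of a set of the second kind is at most
\[
2fz_1\ln(e^2K/z_1)=12Kf^{-5}\ln(e^2f^6/6)\le K/Q .
\]

Let $\mc P$ be a clique with $|\mc P|\ge z_0$, and fix $W_0=(k_0,\mc F_0)\in\mc P$. We are done if $\mc T_b(k_0)\times\{b\}$ hits all of $\mc P$ for some $b\in\mc F_0$. Otherwise, for each $b\in\mc F_0$ choose a subfile $W_b\in\mc P$ that this set does not hit. Every block in the union that defines $\mc S(W_b)$ either belongs to a partition other than that of $b$ or is disjoint from $\mc T_b(k_0)$. Hence $|\mc T_b(k_0)\cap\mc S(W_b)|\le6fK/Q^2$, and the set
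\[
\mc T=\mc S(W_0)\cap\bigcap_{b\in\mc F_0}\mc S(W_b)
\]
has at most $z_1$ users.

As long as some $W\in\mc P$ has $|\mc T\cap\mc S(W)|<|\mc T|/2$, replace $\mc T$ by $\mc T\cap\mc S(W)$. By \eqref{eq:clique}, $\mc T$ always contains $u(\mc P)$, so $|\mc T|\ge z_0$ throughout. The number of replacements is thus at most
\[
\log_2(K/z_0)\le\log_2(f^{10}\lceil e^D\rceil)\le2f-1 .
\]
The final $\mc T$ is therefore a hull with $z_0\le|\mc T|\le z_1$. For each $W=(k,\mc F)\in\mc P$ we have $k\in\mc T$, and the at most $f$ blocks that make up $\mc S(W)$ cover at least half of $\mc T$. So some $b\in\mc F$ is heavy for $\mc T$, and the member of $\mathscr H$ defined by the hull $\mc T$ hits $W$.
\end{proof}

\begin{claim}\label{cl:no}
If the formula is unsatisfiable, then $\OPT>(D-4)QN$ with probability at least $0.99$ over the draws.
\end{claim}
\begin{proof}
Fix a sequence of $(D-4)QN$ members of $\mathscr H$. Let $\mc Z_k$ be the set of all $b$ such that $(k,b)$ lies in one of them. Then $\sum_k|\mc Z_k|\le(D-4)NK$. By Markov's inequality, at least $K/D$ users have $|\mc Z_k|\le(D-3)N$.

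Consider a draw for such a user $k$. The copies kept so far for $k$ contain at most $N$ members of $\mc I$. By Claim~\ref{cl:gadget}, whatever the earlier draws were, the new copy avoids both these members and $\mc Z_k$ with probability at least $\beta$. It is then kept, and the sequence does not hit it.

There are at least $KN/(2Df)$ such draws. So the number of subfiles that are not hit stochastically dominates a binomial variable with mean
\[
\mu\ge\frac{\beta KN}{2Df}\ge\frac{f^{10}\lambda N}{4D^2}\ge\frac{f^4\lambda QN}4 .
\]
By the Chernoff bound, this number is below $\mu/2$ with probability at most $e^{-\mu/8}\le\exp(-f^4\lambda QN/32)$. There are at most $\exp(4f^3\lambda QN)$ sequences. Hence, with probability at least $0.99$, every sequence fails to hit at least $f^4\lambda QN/8$ subfiles.

Suppose that this event occurs and that some cover has at most $(D-4)QN$ cliques. Apply Claim~\ref{cl:region} to those of its cliques that have at least $z_0$ members, and pad the resulting sequence arbitrarily. A subfile that is not hit must lie in one of the smaller cliques. There are thus at most $z_0DQN\le2f^2\lambda QN$ such subfiles, which is a contradiction.
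\end{proof}

\subsection{Choice of parameters}

Suppose that an algorithm has ratio at most $D-4$ on the instances constructed above. If $\tau\le(D-4)QN$, the singletons already form a cover of cost at most $(D-4)QN$. Otherwise we run the algorithm. We declare the formula satisfiable exactly when one of these two steps yields a cover of cost at most $(D-4)QN$. By Claims~\ref{cl:part}, \ref{cl:yes} and~\ref{cl:no}, the answer is correct with probability at least $0.6$, which repetition can amplify. The construction takes time polynomial in $K$ and $n^{O(\ln D)}$.

\emph{Part 1.} Whenever the algorithm is run, $\nu=\tau\ge N$, and so $K\le3f^{11}\lceil e^D\rceil\ln\nu$. Since $f\le D^{O(1)}$, there is an absolute constant $c'$ such that $D=\lfloor\ln C-c'\ln\ln C\rfloor$ gives $3f^{11}\lceil e^D\rceil\le C$ for all large $C$. Then $\nu\ge e^{K/C}$, and $D-4\ge\ln C-c\ln\ln C$ for $c\ge c'+1$. As $D$ is a constant, $N=n^{O(1)}$ and $K=O(\ln n)$, with constants that depend on $C$. An algorithm with running time $2^{O(K)}$ would therefore place 3-SAT in BPP.

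\emph{Part 2.} Take $D=\lceil\sqrt{\ln n}\,\rceil$. Then $\lambda=O(D^2\ln D)$, so $D\le\ln K\le D+O(\ln D)$. It follows that $D-4\ge\ln K-c\ln\ln K$ for a suitable absolute constant $c$, and that $K=\exp(O(\sqrt{\ln n}))=n^{o(1)}$. An algorithm with running time $2^{K^{O(1)}}$ would therefore decide 3-SAT with bounded error in time $2^{n^{o(1)}}$. \qed

\end{document}
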